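# SHARP RATES AND EXACT HEAD MATCHING FOR HESSIAN SKETCHING BELOW THE FOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a Gaussian Hessian sketch is smaller than the fold threshold, every stable shifted inverse gives a biased Newton direction. Subedi et al. (2026) showed that a negatively shifted flow stopped at finite time (FT) lowers the mean-direction loss from order $\zeta^2$ to $O(\zeta^4\log^2(1/\zeta))$. Here $\zeta$ compares the spread of the sketched tail with the smallest eigenvalue that carries the gradient. We determine the best rate of FT and then go below it. A suitable shift makes FT square the response error of the best stable inverse at every eigenvalue. This gives loss at most $\zeta^4/4$, with no condition on the head or on the tail spread. A lower bound over all shifts and stopping times shows that order $\zeta^4$ is optimal for FT on three or more eigenvalues, and identifies the constant. A different positive-semidefinite filter has zero limiting loss on outlying eigenvalues. Finally, we give a data-driven version with a finite-size guarantee. For sketch size $m$, any dimension and up to $m/2$ head eigenvalues, its loss is $O(\xi^4/m^2)$, where $\xi$ is a finite-size counterpart of $\zeta$.

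## 1 INTRODUCTION

A Newton step for a ridge-regularized convex objective requires $d_\star=(H+\lambda I)^{-1}g$, where $H\succeq0$ is the Hessian of the unregularized part and $g$ is the gradient. In parallel Hessian sketching, each of $q$ workers draws a Gaussian matrix $S\in\mathbb R^{m\times d}$ and computes $B=SHS^\top$. It returns $S^\top f(B)Sg$ for some filter $f$, and a server averages the results. With many workers, the error of the mean direction dominates.

The shifted inverses $f(x)=1/(x+\alpha)$, called endpoints, act in the mean like $(H+\kappa I)^{-1}$. Stability forces $\kappa$ to exceed a value $\mu_0$, the fold (LeJeune et al., 2024). For $\lambda<\mu_0$ they therefore miss the target. Subedi, Snahoshchenko & Zhao (2026), henceforth SSZ, use instead the FT filter

$$f_{\nu,t}(x)=\int_0^te^{-u(x-\nu)}\,du,\qquad \nu\in\mathbb R,\quad t>0.$$

Their main theorem treats a gradient on finitely many large eigenvalues, the smallest being $\theta_{\min}$. With $\zeta=\mu_0/\theta_{\min}$, it bounds the limiting loss of one pair $(\nu,t)$ by $O(\zeta^4\log^2(1/\zeta))$. It leaves open how well the best pair does, whether another filter does better, and what holds at finite size.

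**Contributions.**

- **The optimal finite-time rate.** FT reaches loss $\frac14(1-\lambda/\mu_0)^4\zeta^4$ without the outlier, tail-spread and small-$\zeta$ hypotheses of SSZ. On three or more well-separated head eigenvalues, the infimum over all pairs is asymptotic to $V_2(1-\lambda/\mu_0)^4\zeta^4$ with an explicit $V_2>0$ (Theorem 3.1).
- **Exact matching and its threshold.** One nonnegative filter has zero limiting loss for all sources above any given outlier. If the tail lies below $\mu_0$, no nonnegative filter approaches this on an interval that starts below the outlier threshold (Theorem 3.2).
- **A guarantee at finite size.** A positive-semidefinite rule computed from each worker's own eigenvalues has loss $O(\xi^4/m^2)$. The bound allows fixed $m$ with $d\to\infty$, tail eigenvalues that accumulate at zero, and a head of size proportional to $m$ (Theorem 3.3). SSZ list all three as outside their theorem.

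## 2 RELATED WORK

Dereziński et al. (2020) and Romanov et al. (2025) debias sketched Newton directions when the sketch exceeds the effective dimension. Liu & Schäfer (2026) cancel successive terms of a bias expansion in the inverse sketch size. The FT filter and its Duhamel analysis originate in regression (Zhao, 2026). SSZ is the closest work, and we use its limiting measures and its finite-worker bound. Its Proposition 3.3 shows that a level $1/t$ past the lower spectral edge improves on the endpoints by order $t^{-1/2}$. Its Proposition D.7 treats levels held fixed past the edge. Our levels also approach the edge, but slowly enough to cancel the whole first-order error. The resulting concentration at the edge resembles condensation in the spherical model (Berlin & Kac, 1952).

Correcting the location and overlap of an outlier is a standard idea in spiked models (Baik et al., 2005; Benaych-Georges & Nadakuditi, 2011; Donoho et al., 2018). Theorem 3.2(i) is a short application of that idea to a lemma of SSZ. Our data-driven rule adapts the contour estimators of Mestre (2008). Koltchinskii & Lounici (2016) study the finite-sample bias of sample eigenprojections. For regression, Lecoiu et al. (2026) optimize spectral shrinkage, including across several machines, and Cheng (2026) gives dimension-free risk equivalents for analytic filters. The new elements here are the squared-error limit, the lower bound for all FT pairs, the converse at the outlier threshold, and a positive-semidefinite rule with response bias $O(\xi^2/m)$.

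## 3 THEORY

**Standing assumptions.** (A1) $H\succeq0$, $\lambda>0$ and $g\ne0$. Workers use independent sketches with iid $N(0,1/m)$ entries. (A2) In limiting statements, $d/m\to\gamma\in(1,\infty)$, and the nonzero eigenvalues of $H$ stay in a compact subset of $(0,\infty)$. The spectral distribution of $H$ converges to a tail law $\tau_H$ with $\gamma\tau_H((0,\infty))>1$. The gradient, or source, lies on finitely many eigenvalues with positive limits and fixed weights. The spectral conditions in (A2) are (G1)–(G3) of SSZ. Theorem 3.3 uses only (A1). Proofs are in Appendices A–D.

### 3.1 THE KNOWN SEPARATION

Put $A=H+\lambda I$ and $M=S^\top f(B)S$. The ray loss of a direction $p$ is $\min_{c\ge0}\|cp-d_\star\|_A^2/\|d_\star\|_A^2$. Write $R_q$ for the ray loss of the $q$-worker average and $R_\infty$ for that of $\mathbb E[M]g$.

In an eigenbasis of $H$, changing the sign of a column of $S$ leaves $B$ unchanged, so $\mathbb EM$ is diagonal. For a unit eigenvector $e_\theta$ with eigenvalue $\theta$, define the response $r_\theta=(\theta+\lambda)\,\mathbb E\,e_\theta^\top Me_\theta$. Give it the weight $w_\theta\propto(e_\theta^\top g)^2/(\theta+\lambda)$, with total weight one. For $f\ge0$,

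$$R_\infty=\frac{\operatorname{Var}_w(r)}{\mathbb E_w[r^2]},\tag{1}$$

read as one if the mean direction vanishes. The finite-worker theorem of SSZ states that, for iid $M\succeq0$ with nonzero mean direction,

$$\mathbb ER_q\le R_\infty+\frac{\Sigma}{q},\qquad|\mathbb ER_q-R_\infty|\le\frac{6\Sigma}{q},\qquad\Sigma=\frac{\mathbb E\|Mg-\mathbb EMg\|_A^2}{\|\mathbb EMg\|_A^2}.\tag{2}$$

Under (A2), $r_\theta$ and $R_\infty$ denote limits. For a fixed bounded continuous $f\ge0$ with nonzero limiting responses, $\Sigma$ stays bounded because $\|M\|\le\|S\|^2\sup f$. Hence $\mathbb ER_q\to R_\infty$ whenever $d,m,q\to\infty$ jointly.

Let $\bar h=\max\operatorname{supp}\tau_H$ and $a=\gamma\int h\,d\tau_H$. Let $\Pi(dh)=\gamma h^2\tau_H(dh)$, with total mass $\sigma^2$. The fold $\mu_0>0$, the mass defect $m_\theta$ and the outlier threshold $\theta_c$ are defined by

$$\int\frac{d\Pi}{(h+\mu_0)^2}=1,\qquad m_\theta=\int\frac{d\Pi}{(\theta-h)^2},\qquad\theta_c=\inf\{\theta>\bar h:m_\theta<1\}.\tag{3}$$

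The first equation gives $\mu_0\le\sigma\le\mu_0+\bar h$. Let $\mu_B$ be the limiting spectral law of $B$, with lower edge $a_-$. Let $\theta_{\min}$ be the smallest eigenvalue that carries the source, and $\zeta=\mu_0/\theta_{\min}$.

Theorem 3.2 of SSZ assumes $\theta_{\min}>\theta_c$ and $\lambda\le\rho\mu_0$ with $\rho<1$. For a fixed relative head with at least two eigenvalues, it shows that every stable endpoint has loss $\Omega(\zeta^2)$. The endpoint infimum corresponds to the responses $1-(\mu_0-\lambda)/(\theta+\mu_0)$. If also $\bar h\le\mu_0$ and $\zeta\le1/4$, the pair

$$\nu=a-\lambda,\qquad t=2\log(1/\zeta)/\theta_{\min}\tag{4}$$

has loss $O(\zeta^4\log^2(1/\zeta))$.

### 3.2 FINITE TIME SQUARES THE ENDPOINT ERROR

Write $R_{\rm FT}(\nu,t)$ for the limiting loss (1) of $f_{\nu,t}$.

**Theorem 3.1** (Optimal finite-time rate). *Assume (A1)–(A2) and $0<\lambda<\mu_0$.*

*(i) For each $t>0$ there is a unique level $\nu_t>a_-$ with $\int f_{\nu_t,t}\,d\mu_B=(2\mu_0-\lambda)/\mu_0^2$. At these levels, for every $\theta\ge0$,*

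$$\lim_{t\to\infty}r_\theta=1-\Big(\frac{\mu_0-\lambda}{\theta+\mu_0}\Big)^2.\tag{5}$$

*For every source and all sufficiently large $t$,*

$$R_{\rm FT}(\nu_t,t)\le\tfrac14(1-\lambda/\mu_0)^4\zeta^4.\tag{6}$$

*(ii) Consider a sequence of limiting models with $(\mu_0+\bar h)/\theta_{\min}\to0$. Suppose that the law of $y=\theta_{\min}/\theta$ under $w$ is fixed and has at least three atoms. Then*

$$\inf_{\nu\in\mathbb R,\ t>0}R_{\rm FT}(\nu,t)=(1+o(1))\,V_2\,(1-\lambda/\mu_0)^4\zeta^4,\qquad V_2=\min_{c\in\mathbb R}\operatorname{Var}_w(y^2-cy)>0.\tag{7}$$

**Why the error is squared.** Away from the edge, $f_{\nu_t,t}$ tends to the endpoint $1/(x-a_-)$, whose mean action is $1/(\theta+\mu_0)$. The normalization leaves a surplus that concentrates at $a_-$ and adds $(\mu_0-\lambda)/(\theta+\mu_0)^2$. These are the first two terms of the expansion of $1/(\theta+\lambda)$ about $\lambda=\mu_0$. FT cannot supply the third term, because its remaining defect has a fixed sign and a minimum size (Lemma B.2). Three atoms are needed in (ii): SSZ match two eigenvalues exactly in an example.

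**The origin of the logarithm.** For a fixed relative head and $\bar h\le\mu_0$, the loss of the pair (4) is of exact order $\zeta^4\log^2(1/\zeta)$. Lowering its level to $a-\lambda-\sigma^2t$, at the same stopping time, already gives $O(\zeta^4)$ (Remark B.4).

### 3.3 EXACT MATCHING STARTS AT THE OUTLIER THRESHOLD

Define

$$\varphi(z)=\Big(\int\frac{d\mu_B(x)}{z-x}\Big)^{-1},\qquad x_\theta=\theta+a+\int\frac{d\Pi}{\theta-h}\quad(\theta>\theta_c).$$

The sketch moves an outlier $\theta$ to $x_\theta$, and $\varphi(x_\theta)=\theta$.

**Theorem 3.2** (Threshold for exact matching). *Assume (A1)–(A2), and fix $\theta_0>0$.*

*(i) If $\theta_0>\theta_c$, there is a bounded continuous filter $f\ge0$, equal to $\varphi'/(\varphi+\lambda)$ on $[x_{\theta_0},\infty)$, with $r_\theta=1$ for all $\theta\ge\theta_0$. Every source with $\theta_{\min}\ge\theta_0$ then has $R_\infty=0$.*

*(ii) Suppose that $\theta_0<\theta_c$, $\lambda<\mu_0$ and $\bar h\le\mu_0$. There is $c>0$ such that every bounded continuous filter $f\ge0$ has $R_\infty\ge c$ for some source with equal weights on two eigenvalues in $[\theta_0,\theta_c)$.*

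The filter in (i) depends on the tail law and on $\theta_0$. It does not use the number, locations or weights of the head eigenvalues. In (ii) the two eigenvalues may be inserted into $H$, which does not change the tail law.

### 3.4 A FINITE SKETCH NEARLY MATCHES THE HEAD

Now fix $d$, $m$ and $H$. The head consists of the $k$ largest eigenvalues, the smallest of which is $\theta_{\min}$. Let $T$ be the diagonal matrix of the other eigenvalues, and put

$$\sigma_*=\max\Big\{\|T\|,\ \sqrt{\operatorname{tr}(T^2)/m},\ \lambda\Big\},\qquad\xi=\sigma_*/\theta_{\min}.$$

Under (A2) with a finite head, $\|T\|\le\mu_0$ and $\lambda\le\mu_0$, we have $\limsup\xi\le2\zeta$. Section 4 defines an *outlier-matched* (OM) rule with one threshold $\Delta$.

**Theorem 3.3** (Dimension-free head matching). *There are absolute constants $m_0,\xi_0,C>0$ with the following property. Assume (A1), $m\ge m_0$, $1\le k\le m/2$ and $\xi\le\xi_0$. Choose any $\Delta$ with $\xi^{3/4}\le\Delta/\theta_{\min}\le\xi^{1/4}$. Then the OM operator is positive semidefinite for every sketch, and every head eigenvalue satisfies*

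$$|r_\theta-1|\le C\xi^2/m.\tag{8}$$

*For every source on the head and every $q\ge1$,*

$$R_\infty\le\frac{C\xi^4}{m^2},\qquad\mathbb ER_q\le\frac{C\xi^4}{m^2}+\frac Cq\Big(1+\frac{\operatorname{tr}(T+\lambda I)}{m\,\theta_{\min}}\Big).\tag{9}$$

At fixed $m$ this is a fourth-order bound with no logarithm. At fixed $\xi$ the mean-direction loss vanishes as $m$ grows, whereas FT keeps the loss (7). The constants do not depend on $d$, $k$ or $\|H\|$.

## 4 OUTLIER-MATCHED HESSIAN SKETCHING

**Finding the bulk.** A worker computes the eigenvalues $b_1\le\dots\le b_m$ of $B$. Given $\Delta\ge\lambda$, it sets $n=\#\{i:b_i\le b_1+\Delta\}$. It returns zero unless

$$m/2\le n<m\qquad\text{and}\qquad b_{n+1}\ge b_1+100\Delta.\tag{10}$$

**Worker filter.** When (10) holds, let $\bar b$ be the mean of $b_1,\dots,b_n$, and define

$$\hat\varphi(z)=\frac{nm}{n-1}\Big(\sum_{i=1}^m\frac1{z-b_i}\Big)^{-1},\qquad\tau=\frac5n\sum_{i>n}\frac1{b_i-\bar b},$$

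$$\hat f(x)=\frac1{2\pi i}\oint_{|z-b_1|=3\Delta}\Big(\frac1{\hat\varphi(z)+\lambda}-\tau\Big)\frac{\hat\varphi'(z)}{x-z}\,dz.\tag{11}$$

The worker returns $S^\top\hat f(B)Sg$. The factor $n/(n-1)$ cancels a bias of order $\xi/m$. The term $\tau$ makes the filter nonnegative on the bulk, and by Cauchy's theorem it does not affect the leading head response.

**Cost.** Like FT, the rule uses $m$ Hessian–vector products and one $m\times m$ eigendecomposition. The integrand in (11) is a scalar rational function built from the $b_i$, so the integral is a finite sum of residues.

## 5 CONCLUSION

Below the fold, finite stopping can square the endpoint error, and on a well-separated head with three or more eigenvalues that is its best order. Matching the outliers removes the remaining limiting error, and workers can do this from their own spectra.

Several limits remain. Theorem 3.1 optimizes the mean direction and does not control worker variance uniformly in $t$. Theorem 3.3 covers gradients on the head. Its constants are not optimized, so it does not certify the sketch size $m=16$ used in the experiments of SSZ. We do not claim that its power of $m$ is optimal, and we report no experiments.

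## A LIMITING SPECTRAL MEASURES

### A.1 IMPORTED RESULTS

Parts (a)–(c) below restate Lemmas D.2–D.5 of SSZ, whose Stieltjes transform $v$ equals $-1/\varphi$. Part (d) is Theorem 1.1 of Silverstein & Choi (1995).

**Theorem A.1** (Imported). *Assume (A1)–(A2).*

*(a) The law $\mu_B$ has compact support, and $a_-=a-\mu_0-\int(h+\mu_0)^{-1}d\Pi>0$. The function $\varphi$ maps the upper half-plane $\mathbb C_+$ to itself, tends to $-\mu_0$ as $x\uparrow a_-$, and satisfies*

$$z=\varphi(z)+a+\int\frac{d\Pi(h)}{\varphi(z)-h}.\tag{12}$$

*(b) For $\theta\ge0$ there is a compactly supported probability measure $\omega_\theta$ on $[a_-,\infty)$ with $\int(x-z)^{-1}d\omega_\theta=1/(\theta-\varphi(z))$. For an eigenvalue with limit $\theta$, it is the almost sure weak limit of the spectral measure of $B$ at $Se_\theta$.*

*(c) For $\theta>\theta_c$, we have $x_\theta\notin\operatorname{supp}\mu_B$, $\varphi(x_\theta)=\theta$ and $\omega_\theta(\{x_\theta\})=1-m_\theta$.*

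*(d) The transform $v(z)$ has a limit as $z\in\mathbb C_+$ tends to any nonzero real number.*

Since $\|Se_\theta\|^2$ is uniformly integrable, (b) gives, for every bounded continuous filter,

$$r_\theta=(\theta+\lambda)L_\theta,\qquad L_\theta=\int f\,d\omega_\theta.$$

We use this formula as the definition for all $\theta\ge0$. Note that $\omega_0=\mu_B$. Monotone convergence gives

$$\int\frac{d\omega_\theta(x)}{x-a_-}=\frac1{\theta+\mu_0}.\tag{13}$$

By (13) and dominated convergence, $v(a_-+i\eta)\to1/\mu_0$ as $\eta\downarrow0$. Hence (d) shows that $\varphi(z)\to-\mu_0$ as $z\to a_-$ in $\mathbb C_+$.

### A.2 COMPARISON AND LOCALIZATION

Taking imaginary parts in (12) gives the first of the following inequalities on $\mathbb C_+$:

$$\int\frac{d\Pi}{|\varphi-h|^2}<1,\qquad|\varphi|>\mu_0,\qquad|\varphi-(z-a)|\le\sigma.\tag{14}$$

The second follows from the first, (3) and $|\varphi-h|\le h+|\varphi|$. The third follows by Cauchy–Schwarz.

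For every real $y$, the function $1/(y-\varphi)$ maps $\mathbb C_+$ to itself. It is analytic at infinity, with real coefficients and leading term $-1/z$. It is therefore the Stieltjes transform of a compactly supported probability measure $\omega_y$, also when $y<0$. The measure $\varpi=\int\omega_h\,d\Pi(h)$ has mass $\sigma^2$, and (12) says that its transform is $\varphi(z)-z+a$. Stieltjes inversion gives the vague limits

$$\omega_y=\lim_{\eta\downarrow0}\frac{\operatorname{Im}\varphi(x+i\eta)}{\pi|y-\varphi(x+i\eta)|^2}\,dx,\qquad\varpi=\lim_{\eta\downarrow0}\frac{\operatorname{Im}\varphi(x+i\eta)}{\pi}\,dx.\tag{15}$$

Bounds on $|y-\varphi|$ thus give inequalities between these measures.

The map $\theta\mapsto x_\theta$ has derivative $1-m_\theta>0$ and sends $(\theta_c,\infty)$ onto an interval $(x_c,\infty)$. By (c), $\varphi$ is real and analytic there and inverts this map. Consequently

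$$\omega_\theta|_{(x_c,\infty)}=(1-m_\theta)\delta_{x_\theta}\quad(\theta>\theta_c),\qquad\varpi((x_c,\infty))=0.\tag{16}$$

**Lemma A.2** (Outlier and bulk). *Let $\bar s=\bar h+\sigma$ and $I=[a-2\bar s,a+2\bar s]$. Then $\varpi$ is carried by $I$. For $\theta\ge8\bar s$ we have $|x_\theta-a-\theta|\le\bar s$, and every continuous $F\ge0$ satisfies*

$$\int F\,d\omega_\theta=\big(1+O(\bar s/\theta)\big)\Big\{F(x_\theta)+\frac1{\theta^2}\int F\,d\varpi\Big\}\tag{17}$$

*with an absolute implied constant.*

*Proof.* For $\theta>\bar s$ we have $m_\theta<1$ and $0\le\int(\theta-h)^{-1}d\Pi\le\sigma$. This bounds $x_\theta-a-\theta$ and gives $x_c\le a+2\bar s$. By Cauchy–Schwarz, $a_-\ge a-\mu_0-\sigma\ge a-2\bar s$. So $I$ carries $\varpi$, and it carries all of $\omega_\theta$ except the atom at $x_\theta$.

For $|z-a|<3\bar s$, (14) gives $|\varphi|\le4\bar s$. By (15), $\omega_\theta=(1+O(\bar s/\theta))\theta^{-2}\varpi$ on $I$. Finally, $m_\theta=O(\bar s^2/\theta^2)$. ∎

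## B THE OPTIMAL FINITE-TIME RATE

Throughout this appendix, $D=\mu_0-\lambda$.

### B.1 CONCENTRATION AT THE EDGE

**Lemma B.1** (Edge limit). *For $c>0$ and $t>0$ there is a unique $\nu_t>a_-$ with $\int f_{\nu_t,t}\,d\mu_B=1/\mu_0+c/\mu_0^2$. At these levels, for every $\theta\ge0$,*

$$\lim_{t\to\infty}L_\theta=\frac1{\theta+\mu_0}+\frac c{(\theta+\mu_0)^2}.$$

*Proof.* The integral is continuous, strictly increasing and unbounded in $\nu$. By (13), it is at most $1/\mu_0$ at $\nu=a_-$. This gives existence and uniqueness. For fixed $\nu>a_-$ the integral diverges as $t\to\infty$, because $a_-\in\operatorname{supp}\mu_B$. Hence $\nu_t\to a_-$.

Let $U=(a_--\eta,a_-+\eta)$. On $[a_-+\eta,\infty)$ the filters converge uniformly to $1/(x-a_-)$. The normalization and (13) then give

$$\int_{U^c}f_{\nu_t,t}\,d\omega_\theta\to\int_{U^c}\frac{d\omega_\theta}{x-a_-},\qquad\int_Uf_{\nu_t,t}\,d\mu_B\to\frac c{\mu_0^2}+\int_U\frac{d\mu_B}{x-a_-}.$$

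As $\eta\downarrow0$, these limits tend to $1/(\theta+\mu_0)$ and $c/\mu_0^2$. By (15) and $\varphi(z)\to-\mu_0$, the density $d\omega_\theta/d\mu_B$ on $U$ is uniformly within $o(1)$ of $\mu_0^2/(\theta+\mu_0)^2$ as $\eta\downarrow0$. Adding the contributions of $U$ and $U^c$ proves the claim. ∎

*Proof of Theorem 3.1(i).* Take $c=D$ and multiply by $\theta+\lambda=\theta+\mu_0-D$ to obtain (5). The limiting responses on the source lie in $[1-x^2,1]$, where $x=D/(\theta_{\min}+\mu_0)$. Their loss is therefore at most

$$\frac{x^4}{4(1-x^2)^2}=\frac{D^4}{4\{(\theta_{\min}+\mu_0)^2-D^2\}^2}<\frac{D^4}{4\theta_{\min}^4}.$$

The last inequality is strict, so (6) holds for large $t$. ∎

### B.2 A DEFECT SHARED BY ALL PAIRS

For $f=f_{\nu,t}$ define

$$\kappa=a-\nu-\int f\,d\varpi,\qquad K(u)=\int e^{-u(x-\nu)}d\varpi(x),$$

$$G(x)=e^{-t(x-\nu)}+\int_0^te^{-u(x-\nu)}\int_{t-u}^tK(u')\,du'\,du,\qquad E(y)=\int G\,d\omega_y.$$

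**Lemma B.2** (Positive defect). *For every pair $(\nu,t)$ and every real $y$,*

$$(y+\kappa)\int f\,d\omega_y=1-E(y).\tag{18}$$

*If $|\kappa|<\mu_0$, then for every $\theta\ge0$,*

$$E(\theta)\ge\Big(\frac{\mu_0-|\kappa|}{\theta+\mu_0}\Big)^2.\tag{19}$$

*Proof.* Write $F[x,x']$ for a divided difference. Every entire function $F$ satisfies

$$y\int F\,d\omega_y=\int\Big\{(x-a)F(x)-\int F[x,x']\,d\varpi(x')\Big\}\,d\omega_y(x).\tag{20}$$

Indeed, for $F(x)=1/(x-z)$ the expression in braces is $1+\varphi(z)F(x)$, so both sides equal $y/(y-\varphi(z))$. Cauchy's formula on a large circle gives the general case.

For the FT filter, $(x-\nu)f(x)=1-e^{-t(x-\nu)}$. Duhamel's formula shows that $-f[x,x']$ is the integral of $e^{-u(x-\nu)-u'(x'-\nu)}$ over the triangle $u,u'\ge0$, $u+u'\le t$. The product $f(x)f(x')$ is the same integral over the square $[0,t]^2$. Hence

$$G(x)=e^{-t(x-\nu)}+\int\{f(x)f(x')+f[x,x']\}\,d\varpi(x').$$

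Adding $\kappa\int f\,d\omega_y$ to (20) gives (18).

Taking $y=-\kappa$ in (18) gives $E(-\kappa)=1$. By (14), $|\kappa+\varphi|\ge\mu_0-|\kappa|$ on $\mathbb C_+$, so

$$\frac{|\theta-\varphi|}{|\kappa+\varphi|}\le1+\frac{\theta+|\kappa|}{\mu_0-|\kappa|}=\frac{\theta+\mu_0}{\mu_0-|\kappa|}.$$

By (15), $\omega_\theta\ge\{(\mu_0-|\kappa|)/(\theta+\mu_0)\}^2\,\omega_{-\kappa}$. Integrating $G\ge0$ proves (19). ∎

From now on, consider a sequence of models with a fixed relative head and $(\mu_0+\bar h)/\theta_{\min}\to0$. Rescale so that $\theta_{\min}=1$. The source eigenvalues $1=\theta_1<\theta_2<\cdots$ are then fixed, while $\bar s,\mu_0,\lambda\to0$. Put $\beta=a-\nu$ and $c_0=\int f_{\nu,t}\,d\varpi$, so that $\kappa=\beta-c_0$.

**Lemma B.3** (Response expansion). *Suppose that $t\to\infty$, $\beta\to0$ and $c_0\to0$. Set*

$$\alpha_1=\lambda-\kappa,\qquad\alpha_2=K(t)+\int G\,d\varpi\ge0,\qquad\alpha_3=e^{-t(x_{\theta_1}-\nu)}\ge0.$$

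*These three numbers tend to zero. On the source,*

$$E(\theta)=\alpha_2\theta^{-2}+\alpha_3\mathbf 1_{\theta=1}+o(\alpha_2+\alpha_3),\tag{21}$$

$$r_\theta=1+\alpha_1\theta^{-1}-\alpha_2\theta^{-2}-\alpha_3\mathbf 1_{\theta=1}+o(|\alpha_1|+\alpha_2+\alpha_3).\tag{22}$$

*Proof.* On $I$ we have $|x-\nu|\le\eta:=|\beta|+2\bar s\to0$. Thus $e^{-\eta u}\le K(t-u)/K(t)\le e^{\eta u}$. Since $x_\theta-\nu\to\theta$, dominated convergence and $\int_0^\infty ue^{-u\theta}du=\theta^{-2}$ give

$$G(x_\theta)=e^{-t(x_\theta-\nu)}+(1+o(1))K(t)\theta^{-2}.$$

The first term is $o(\alpha_3)$ when $\theta>1$. Applying (17) to $G$ proves (21).

Applying (17) to $f$ gives $L_\theta\to1/\theta$. Since $\kappa\to0$, (18) shows that $E(\theta)\to0$, so $\alpha_2,\alpha_3\to0$. Finally, (18) gives $r_\theta=\{1+\alpha_1/(\theta+\kappa)\}\{1-E(\theta)\}$, which proves (22). ∎

### B.3 PROOF OF THE SHARP RATE

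*Proof of Theorem 3.1(ii).* Let $P(y)=y^2-c_*y-c_*'$ be orthogonal to $1$ and $y$ under $w$. Because there are at least three atoms, $\mathbb E_wP^2=V_2>0$. The two zeros of $P$ lie strictly between the extreme atoms, so $P(1)>0$.

*Step 1: upper bound.* Use Lemma B.1 with $c=D+c_*D^2$, which is eventually positive. The limiting responses are

$$\Big(1+\frac{c_*D^2}{\theta+\mu_0-c}\Big)\Big(1-\frac{c^2}{(\theta+\mu_0)^2}\Big)=1-D^2(y^2-c_*y)+o(D^2).$$

The infimum is therefore at most $(1+o(1))V_2D^4$.

Now choose pairs whose loss is within $D^5$ of the infimum. Their loss is $O(D^4)$, so every ratio $r_{\theta_i}/r_{\theta_j}$ tends to one. Steps 2 and 3 exclude, along any subsequence, all regimes other than that of Lemma B.3.

*Step 2: the time diverges.* Suppose that $t\to t_*<\infty$ and $\beta\to\beta_*\in[-\infty,\infty]$. Up to a positive factor, $f(x)=\int e^{-u(x-a)}dQ(u)$, where the probability law $Q$ has density proportional to $e^{-\beta u}$ on $[0,t]$. By (17), the rescaled responses tend to $\theta\int e^{-u\theta}dQ_*(u)$, where $Q_*$ is the weak limit of $Q$. This function must take a common value $c>0$ at three points.

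If $t_*=0$ or $|\beta_*|=\infty$, then $Q_*$ is a point mass. This is impossible, because $\theta e^{-u\theta}$ is strictly log-concave. Otherwise, after absorbing the normalization into $c$, the function

$$(\theta+\beta_*)\Big\{\theta\int_0^{t_*}e^{-u(\theta+\beta_*)}du-c\Big\}=(1-c)\theta-c\beta_*-\theta e^{-t_*(\theta+\beta_*)}$$

has at least four real zeros, counted with multiplicity. Its second derivative has only one, which contradicts Rolle's theorem. Hence $t\to\infty$.

*Step 3: the level approaches $a$.* Suppose that $\beta\to\beta_*\in(0,\infty]$. Then $c_0\le\sigma^2/(\beta-2\bar s)$, and (17) gives $L_\theta=(1+o(1))/(\theta+\beta)$. The ratio $r_{\theta_2}/r_{\theta_1}$ then has a limit greater than one, a contradiction.

Suppose instead that $\beta\le-b$ for some $b\in(0,1)$. The function $x\mapsto\int_0^te^{-ux}du$ is log-convex, so $f(x_{\theta_2})/f(x_{\theta_1})$ is nondecreasing in $\beta$. Its upper limit is thus at most $(1-b)/(\theta_2-b)<1/\theta_2$. The bulk terms in (17) have ratio $1/\theta_2^2<1/\theta_2$. Hence $\limsup r_{\theta_2}/r_{\theta_1}<1$, again a contradiction.

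Therefore $\beta\to0$. Now (17) gives $r_\theta=(1+o(1))(1+c_0/\theta)$, which forces $c_0\to0$.

*Step 4: the coefficients are small.* Lemma B.3 applies. Since $r_\theta\to1$, the loss is $(1+o(1))\operatorname{Var}_w(r)$, so $\operatorname{Var}_w(r)=O(D^4)$. Put $|\alpha|=|\alpha_1|+\alpha_2+\alpha_3$, and let $w_1$ be the weight of $\theta_1$. Testing (22) against $P$ and using Cauchy–Schwarz gives

$$\alpha_2V_2+\alpha_3w_1P(1)\le\sqrt{V_2\operatorname{Var}_w(r)}+o(|\alpha|).\tag{23}$$

Both terms on the left are nonnegative, so $\alpha_2+\alpha_3=O(D^2)+o(|\alpha|)$. Testing (22) against $y-\mathbb E_wy$ gives $|\alpha_1|=O(D^2+\alpha_2+\alpha_3)+o(|\alpha|)$. Hence $|\alpha|=O(D^2)$.

*Step 5: the defect remains.* Since $\kappa=\lambda-\alpha_1$, we have $\mu_0-|\kappa|\ge D-O(D^2)>0$. Equations (19) and (21) at $\theta_2$ give $\alpha_2\ge(1-o(1))D^2$. Then (23) gives $\operatorname{Var}_w(r)\ge(1-o(1))V_2D^4$. In the present units $D=(1-\lambda/\mu_0)\zeta$, which proves (7). ∎

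**Remark B.4** (The pair of SSZ). Let $\bar h\le\mu_0$, so that $\sigma\asymp\zeta$, and take at least two atoms. Let $t=2\log(1/\zeta)$ and $\beta=O(\zeta)$. Then $c_0=\sigma^2t(1+O(\zeta t))$ and $G=O(1)$ on $I$, so $\alpha_2+\alpha_3=O(\zeta^2)$. For $\beta=\lambda$ we have $\alpha_1=c_0$, and (22) gives loss $(1+o(1))\sigma^4t^2\operatorname{Var}_w(y)$. For $\beta=\lambda+\sigma^2t$ we have $\alpha_1=O(\zeta^3t^2)$, and the loss is $O(\zeta^4)$.

## C THE THRESHOLD FOR EXACT MATCHING

*Proof of Theorem 3.2(i).* Set $f=0$ on $(-\infty,x_c]$ and $f=\varphi'/(\varphi+\lambda)$ on $[x_{\theta_0},\infty)$, with linear interpolation between them. Since $\varphi'(x_\theta)=1/(1-m_\theta)$, this filter is bounded, continuous and nonnegative. By (16), $L_\theta=(1-m_\theta)f(x_\theta)=1/(\theta+\lambda)$ for $\theta\ge\theta_0$. ∎

*Proof of Theorem 3.2(ii). Step 1: a domain avoided by $\varphi$.* The set $O=\{y\in\mathbb C:\int|y-h|^{-2}d\Pi>1\}$ is open by Fatou's lemma. It contains $(\bar h,\theta_c)$, because $m_\theta$ is strictly decreasing. It also contains $(-\mu_0,\bar h]$, because there $|y-h|<h+\mu_0$ for $0<h\le\bar h\le\mu_0$. Thus $-\lambda$ and $[\theta_0,\theta_c)$ lie in the same component of $O$. By (14), neither $\varphi(z)$ nor its conjugate lies in $O$ for $z\in\mathbb C_+$.

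*Step 2: a normal family.* Extend a bounded continuous $f\ge0$ to the negative axis by the value $f(0)$. With $\varphi=\varphi(x+i\eta)$, put

$$L^\eta(y)=\frac1\pi\int\frac{f(x)\operatorname{Im}\varphi}{(y-\varphi)(y-\bar\varphi)}\,dx.$$

For $y$ in a compact subset of $O$, we have $|\theta_0-\varphi|\le C\min\{|y-\varphi|,|y-\bar\varphi|\}$. So $L^\eta$ is holomorphic on $O$, and $|L^\eta(y)|\le C^2L^\eta(\theta_0)$ with $C$ independent of $f$ and $\eta$. For real $y\ge0$, $L^\eta(y)$ integrates $f$ against the Poisson smoothing of $\omega_y$. It therefore tends to $L_y$ as $\eta\downarrow0$.

*Step 3: contradiction.* If the claim fails, there are filters $f_j$ whose worst loss over the stated pairs tends to zero. A pair with responses $r,r'$ has loss $(r-r')^2/\{2(r^2+r'^2)\}$. After rescaling $f_j$, we therefore have $r_\theta\to1$ throughout $[\theta_0,\theta_c)$.

Choose $\eta_j\downarrow0$ so fast that $L_j^{\eta_j}(\theta)\to1/(\theta+\lambda)$ at $\theta_0$ and at every rational point of this interval. By Montel's theorem, a subsequence converges to a holomorphic function $L$ on $O$. The identity theorem gives $(y+\lambda)L(y)=1$ on the component containing the interval. This is impossible at $y=-\lambda$. ∎

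## D HEAD MATCHING AT FINITE SIZE

In this appendix $c$ and $C$ denote positive absolute constants. We take $m_0$ large and $\xi_0$ small as needed. Other notation introduced here is local.

### D.1 POSITIVITY

**Lemma D.1** (Filter bounds). *Let $m\ge42$ and $\lambda\le\Delta$, and suppose that (10) holds. At $x=b_i$, all singularities of the integrand in (11) lie in*

$$[b_1-\lambda,\,b_n]\ \cup\ [(b_1+b_{n+1})/2,\,\infty).$$

*Moreover,*

$$0\preceq\hat f(B)\preceq C\{B+(\Delta-b_1)I\}^{-1},\qquad\|\hat f(B)\|\le C/(b_{n+1}-b_1).$$

*Proof.* Translate and rescale so that $b_1=0$ and $\Delta=1$. Then $\tau\le5/99$. Write $g_b(z)=\sum_{i\le n}(z-b_i)^{-1}$ and $g_h(z)=\sum_{i>n}(z-b_i)^{-1}$.

*Singularities.* The real rational function $\hat\varphi$ maps $\mathbb C_+$ to itself. Thus

$$\hat\varphi(z)=\frac n{n-1}z+\text{const}-\sum_l\frac{p_l}{z-c_l},\qquad p_l>0,$$

with poles $c_l$ between the eigenvalues. The zeros of $\hat\varphi+\lambda$ are real and simple. They alternate with the poles, beginning and ending with a zero. For $x<0$ we have $\hat\varphi(x)\le x$. On $(b_n,b_{n+1}/2)$ we have $g_b+g_h>0$, since $n\ge m-n$. This locates the singularities. It also shows that the alternating sequence inside $|z|=3$ begins and ends with a zero.

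On $|z|=3$ we have $|zg_b|\ge3n/4$ and $|zg_h|\le4n\tau/5$. Since $m/(n-1)\le2.1$, it follows that $|\hat\varphi|\le9$ there. Integrating $\hat\varphi$ around the circle shows that the inner weights $p_l$ sum to at most $27$. Decompose $\hat f=f_1+\tau f_2$, where

$$f_1(x)=\frac1{2\pi i}\oint\frac{\hat\varphi'}{\hat\varphi+\lambda}\,\frac{dz}{x-z},\qquad f_2(x)=\frac1{2\pi i}\oint\frac{\hat\varphi'}{z-x}\,dz.$$

*Outliers.* For $x\ge100$, $f_1(x)$ is an alternating sum of values of $1/(x-z)$ at increasing points $z\in[-1,1]$. Its first and last signs are positive. Therefore

$$\frac1{x+1}\le f_1(x)\le\frac1{x-1},\qquad-\frac{27}{(x-1)^2}\le f_2(x)\le0,$$

and $0\le\hat f(x)\le1/(x-1)$.

*Bulk.* For $x\in[0,1]$,

$$f_2(x)=\frac n{n-1}+\sum_{\rm outer}\frac{p_l}{(x-c_l)^2}\ge1,\qquad f_1(x)=\sum_{\rm outer}\Big\{\frac1{z_l-x}-\frac1{c_l-x}\Big\}\le0,$$

where $z_l$ is the zero of $\hat\varphi+\lambda$ that follows $c_l$. Integration by parts gives $f_2(x)\le27/4$.

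Each $z_l$ decreases with $\lambda$, so $f_1(x)$ is at least its value at $\lambda=0$. In that case

$$\hat\varphi'/\hat\varphi=-g_b'/g_b-\{\log(1+g_h/g_b)\}'.$$

The first term contributes zero, as we see by expanding the contour to infinity. On the circle $|g_h/g_b|\le16\tau/15$, so the logarithm has modulus at most $4\tau/3$. Integration by parts bounds its contribution by $3\cdot(4\tau/3)/4=\tau$. Hence $0\le\hat f(x)\le7\tau\le35/(b_{n+1}-1)$. The operator bounds follow from the two cases. ∎

### D.2 GAUSSIAN ESTIMATES

Work in an eigenbasis of $H$. Split $S=(S_H,S_T)$, and let $\Theta$ be the diagonal matrix of head eigenvalues. Put

$$W=S_H\Theta S_H^\top,\qquad N=S_TTS_T^\top,\qquad a=\operatorname{tr}(T)/m,$$

$$\varrho=\|N-aI\|+\sigma_*,\qquad\ell=\min\{1,\lambda_{\min}(S_H^\top S_H)\}.$$

The variables $\varrho$ and $\ell$ are independent.

For a fixed unit vector $v$, Lemma 1 of Laurent & Massart (2000) gives

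$$\Pr\big\{m|v^\top Nv-a|>2\|T\|_F\sqrt y+2\|T\|y\big\}\le2e^{-y}.$$

Take $y=mx$ and a $1/4$-net of size $9^m$. This gives

$$\Pr\{\|N-aI\|>8\sigma_*x\}\le2e^{-mx/2}\qquad(x\ge5).\tag{24}$$

Proposition A.3 of Halko et al. (2011), or the chi-square bound when $k=1$, gives

$$\Pr\{\ell\le x\}\le\Big(\frac{em\sqrt x}{m-k+1}\Big)^{m-k+1}\le(30x)^{m/4}\qquad(0<x\le1/30).\tag{25}$$

In particular, $\mathbb E\varrho^4\le C\sigma_*^4$ and $\mathbb E\ell^{-4}\le C$.

Set $\hat f(B)=0$ when (10) fails. Since $W$ is singular, $b_1\le a+\varrho$, and so $W\preceq B+(2\varrho-b_1)I$. Lemma D.1 then gives, for every sketch,

$$\|\Theta^{1/2}S_H^\top\hat f(B)S_H\Theta^{1/2}\|\le C(1+\varrho/\Delta).\tag{26}$$

The right side is bounded in $L^4$, because $\Delta\ge\sigma_*$.

### D.3 PROOF OF THE FINITE-SIZE THEOREM

*Proof of Theorem 3.3.* Positivity is Lemma D.1. Fix a head eigenvalue $\theta$ with column $s=Se_\theta$. Let $B_0=B-\theta ss^\top$, with eigenvalues $\beta_1\le\dots\le\beta_m$. Write $\mathbb E_s$ for expectation given the other columns. In an eigenbasis of $B_0$, the coordinates $s_i$ are conditionally iid $N(0,1/m)$. From here on $n=m-k$, and

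$$X=\sum_{i\le n+1}s_i^2,\qquad Y=\sum_{i>n+1}s_i^2,\qquad p=\frac{n+1}m.$$

Define $\ell_0\ge\ell$ as $\ell$ was defined, but without the column $s$. If $k=1$, set $\ell_0=1$.

*Step 1: the good event.* Let

$$\mathcal G=\big\{\varrho\le\Delta/2,\quad\ell\ge\xi^{1/16},\quad(1+Y)/X\le\xi^{-1/16}\big\}.$$

The last condition holds if $X\ge2\xi^{1/32}$ and $Y\le\xi^{-1/32}$. Since $\Delta/\sigma_*\ge\xi^{-1/4}$, the bounds (24), (25) and chi-square tails give

$$\Pr(\mathcal G^c)\le\xi^{cm}\le C\xi^4/m^2.\tag{27}$$

By Weyl's inequality, $b_1,\dots,b_n$ and $\beta_1,\dots,\beta_{n+1}$ lie within $\|N-aI\|$ of $a$. Also $b_{n+1}\ge a-\varrho+\theta_{\min}\ell$, and $\beta_i\ge a-\varrho+\theta_{\min}\ell_0$ for $i>n+1$. On $\mathcal G$ the worker therefore finds $n=m-k$, and (10) holds.

Fix a small absolute constant $\delta$, chosen in Step 3, and put

$$R=\frac{8\varrho}\delta,\qquad\epsilon=\frac R{\theta_{\min}\ell_0},\qquad\hat\epsilon=\frac R{\theta_{\min}\ell}\ge\epsilon,\qquad\vartheta=\frac{\theta_{\min}\ell_0}\theta\le1.$$

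Then $\mathbb E\hat\epsilon^4\le C\xi^4$, and $\hat\epsilon\le C\xi^{3/16}$ on $\mathcal G$. The event $\mathcal F=\{\epsilon\le\delta/10\}$ contains $\mathcal G$ and does not depend on $s$. On $\mathcal G$, Lemma D.1 lets us move the contour in (11) to $|z-a|=R$.

In Steps 2–5, condition on the other columns and assume $\mathcal F$. Subtract $aI$ from $B$ and $B_0$, and choose units in which $R=1$. Then $1/\theta=\epsilon\vartheta$ and $\lambda\le\delta/8$.

*Step 2: the fluctuating variables.* On the annulus $1/2<|z|<2$, with the supremum norm, define

$$U=\frac1X\sum_{i\le n+1}\frac{s_i^2z}{z-\beta_i},\qquad V=\frac1{\epsilon X}\sum_{i>n+1}\frac{s_i^2z}{z-\beta_i},\qquad\chi=\frac pX,\qquad j=\frac1{n+1}.$$

Obtain $U_0$ and $V_0$ by replacing each $s_i^2/X$ with $1/(n+1)$. The eigenvalue bounds give

$$\|U-1\|,\ \|U_0-1\|\le\delta/2,\qquad\|V_0\|\le4,\qquad\|V\|\le4Y/X.$$

Let $\mathbf x=(U,V,\chi,j)$ and $\mathbf x_0=(U_0,V_0,1,0)$, with the maximum of the four norms. We claim that

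$$\|\mathbb E_s\mathbf x-\mathbf x_0\|\le C/m,\qquad\mathbb E_s\|\mathbf x-\mathbf x_0\|^2\le C/m.\tag{28}$$

The first bound follows from $\mathbb E_sU=U_0$, $\mathbb E_s\chi=(n+1)/(n-1)$ and $\mathbb E_sV=V_0\,\mathbb E_s\chi$. For the second, take numbers $|c_i|\le1$ and write

$$\sum_ic_i\Big(\frac{s_i^2}X-j\Big)=\frac\chi p\sum_ic_i\Big(s_i^2-\frac1m\Big)+(\chi-1)\,j\sum_ic_i.$$

By Hölder's inequality and chi-square moments, this has $L^2$ norm at most $Cm^{-1/2}$. Expand $U-U_0$ in powers of $\beta_i/z$ and $V-V_0$ in powers of $z/\beta_i$. Apply this bound to each coefficient and sum the geometric series to obtain (28).

*Step 3: an exact error formula.* Freeze $U_0,V_0,p,\vartheta,\lambda$. Now let $U,V$ range over bounded holomorphic functions on the annulus, and let $\chi,j,\eta$ range over $\mathbb C$. Define

$$J=U+\eta V-\frac{\eta\vartheta\chi z}p,\qquad u=\frac{\chi z}{p(U+\eta V)},\qquad\psi=\frac{(1-j)\,z}{p(1-2j)\{U_0+\eta V_0+j(zJ'/J-1)\}},$$

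$$\Psi_i(\mathbf x,\eta)=\frac1{2\pi i}\oint_{|z|=1}\frac{\psi'}{(\psi+\lambda)^i}\,\frac{u-\psi}{(1-\eta\vartheta u)(1-\eta\vartheta\psi)}\,dz,$$

where the index in $\Psi_i$ and in the exponent is $0$ or $1$. Consider the domain

$$\mathcal D=\big\{\|U-1\|<\delta,\quad|j|<\delta,\quad|\eta|(1+\|V\|+|\chi|)<\delta\big\}.$$

There $J=1+O(\delta)$. Cauchy's estimates give $\psi=(z/p)(1+O(\delta))$ and $\psi'=O(1)$ near the unit circle, and $\eta\vartheta u$ and $\eta\vartheta\psi$ are $O(\delta)$. Fix $\delta$ so small that all denominators stay bounded away from zero. Then $\Psi_0$ and $\Psi_1$ are holomorphic on $\mathcal D$ and bounded by $C(1+|\chi|)$. Both vanish at $\mathbf x=\mathbf x_0$, where $u=\psi$.

On $\mathcal G$, the realized point $(\mathbf x,\epsilon)$ lies in $\mathcal D$, because $\epsilon(1+\|V\|+\chi)\le C\xi^{1/8}$. At this point $1/u=s^\top(z-B_0)^{-1}s$, and the rank-one update formulas give

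$$s^\top(B-z)^{-1}s=\frac1{\theta-u},\qquad\frac{\det(z-B)}{\det(z-B_0)}=-\frac{\theta XJ}z.$$

The logarithmic derivative of the second identity shows that $\psi=\hat\varphi$.

The image of the unit circle under $\psi$ winds once around $-\lambda$ and does not wind around $\theta$. Therefore

$$\frac1{2\pi i}\oint\Big(\frac1{\psi+\lambda}-\tau\Big)\frac{\psi'}{\theta-\psi}\,dz=\frac1{\theta+\lambda}.$$

Subtracting this from $s^\top\hat f(B)s$ gives, on $\mathcal G$,

$$(\theta+\lambda)\,s^\top\hat f(B)s-1=\frac{\theta+\lambda}{\theta^2}\big\{\Psi_1(\mathbf x,\epsilon)-\tau\Psi_0(\mathbf x,\epsilon)\big\},\qquad\frac{\theta+\lambda}{\theta^2}\le2\epsilon.\tag{29}$$

*Step 4: the leading term has mean zero.* Take the realized $\mathbf x$ and $\eta=0$. The bounds on $U$ and $U_0$ hold throughout $|z|>1/2$, so the integrand of $\Psi_1$ is holomorphic on $|z|\ge1$. Put $\alpha=\sum_{i\le n+1}s_i^2\beta_i/X$ and $\alpha_0=\mathbb E_s\alpha$. Expansion at infinity gives

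$$u=\frac{z-\alpha}X+O(1/z),\qquad\psi=\frac m{n-1}\Big(z-\frac{\alpha_0-j\alpha}{1-j}\Big)+O(1/z).$$

Taking the coefficient of $1/z$ in the integrand yields

$$\Psi_1(\mathbf x,0)=\frac{\alpha_0-\alpha}{(1-j)X}+\lambda\Big(1-\frac{n-1}{mX}\Big).$$

The length and direction of a Gaussian vector are independent, so $X$ and $\alpha$ are independent. Also $\mathbb E_sX^{-1}=m/(n-1)$. Hence

$$\mathbb E_s\Psi_1(\mathbf x,0)=0.\tag{30}$$

*Step 5: the remainder.* Schwarz's lemma in $\eta$ shows that $F(\mathbf x)=\Psi_1(\mathbf x,\epsilon)-\Psi_1(\mathbf x,0)$ satisfies

$$|F(\mathbf x)|\le C\epsilon(1+\|V\|+|\chi|)^2\qquad\text{when }(\mathbf x,\epsilon)\in\mathcal D.$$

On $\mathcal F$, this region contains the ball of radius $\delta/2$ about $\mathbf x_0$. Cauchy's estimates along complex lines give $\|F'(\mathbf x_0)\|\le C\epsilon$ and

$$|F(\mathbf x)-F'(\mathbf x_0)(\mathbf x-\mathbf x_0)|\le C\epsilon\|\mathbf x-\mathbf x_0\|^2$$

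for $\|\mathbf x-\mathbf x_0\|\le\delta/4$. The quadratic growth bound extends this inequality to the rest of the region. The same argument applies to $\Psi_0(\cdot,\epsilon)$, without the factor $\epsilon$.

It remains to remove the dependence of $\tau$ on $s$. Let $\bar\beta$ be the mean of $\beta_1,\dots,\beta_n$, and put

$$\tau_0=\frac5n\sum_{i>n+1}\frac1{\beta_i-\bar\beta}\le C\epsilon.$$

The interlacing $\beta_i\le b_i\le\beta_{i+1}$ gives $|\bar b-\bar\beta|\le2/n$. On $\mathcal G$ it also gives

$$0\le\sum_{i>n}\frac1{b_i-\bar b}-\sum_{i>n+1}\frac1{\beta_i-\bar b}\le\frac1{b_{n+1}-\bar b}\le C\hat\epsilon.$$

Thus $|\tau-\tau_0|\le C\hat\epsilon/m$ on $\mathcal G$.

On $\mathcal G$, the expression in braces in (29) is therefore $Z+Z'$, where

$$Z=\Psi_1(\mathbf x,0)+\Lambda(\mathbf x-\mathbf x_0),\qquad|Z'|\le C\epsilon\|\mathbf x-\mathbf x_0\|^2+C\hat\epsilon(1+\chi)/m.$$

The linear functional $\Lambda=F'(\mathbf x_0)-\tau_0\,\partial_{\mathbf x}\Psi_0(\mathbf x_0,\epsilon)$ does not depend on $s$ and has norm at most $C\epsilon$. The variable $Z$ is defined on all of $\mathcal F$. By (28) and (30), $|\mathbb E_sZ|\le C\epsilon/m$ and $\mathbb E_s|Z|^2\le C$.

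*Step 6: the bias.* Take the expectation of (29) over $\mathcal G$, writing $Z\mathbf 1_{\mathcal G}=Z\mathbf 1_{\mathcal F}-Z\mathbf 1_{\mathcal F\setminus\mathcal G}$. On $\mathcal G^c$, use (26). With (28) and Cauchy–Schwarz, we obtain

$$|r_\theta-1|\le\frac Cm(\mathbb E\hat\epsilon^4)^{1/2}+C\Pr(\mathcal G^c)^{1/2}\le\frac{C\xi^2}m.$$

This is (8), and (1) gives the first bound in (9).

*Step 7: worker variance.* Return to the original coordinates and units. Put $N_\lambda=S_T(T+\lambda I)S_T^\top$, so that $SAS^\top\preceq2W+N_\lambda$. For $g$ on the head, $g^\top\Theta^{-1}g\le2\|d_\star\|_A^2$. By (26),

$$\frac{\|Mg\|_A^2}{\|d_\star\|_A^2}\le C(1+\varrho/\Delta)^2+C(1+\varrho/\Delta)\,\|N_\lambda\|\,\|\hat f(B)\|.$$

Lemma D.1 bounds $\|\hat f(B)\|$ by $C/(\theta_{\min}\ell)$ on $\mathcal G$ and by $C/\Delta$ everywhere. By (25) and (27), its $L^2$ norm is at most $C/\theta_{\min}$.

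Let $a_\lambda=\operatorname{tr}(T+\lambda I)/m$. We have $\|T+\lambda I\|\le2\sigma_*$ and $\operatorname{tr}\{(T+\lambda I)^2\}/m\le2\sigma_*a_\lambda$. The argument for (24) therefore bounds the $L^4$ norm of $\|N_\lambda\|$ by $C(a_\lambda+\sigma_*)$.

By (8), $\|\mathbb EMg\|_A\ge\|d_\star\|_A/2$. Hölder's inequality now gives $\Sigma\le C(1+a_\lambda/\theta_{\min})$, and (2) proves the second bound in (9). ∎
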